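# COCOGRAD REVISITED: A SIMPLER CONVERGENCE PROOF THROUGH RELATIVE GRADIENT ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CocoGrad is the two-task gradient surgery rule of the unified multimodal model Hourglass. With exact gradients, it is known to bring the smallest squared gradient norm down at rate $O(1/T)$, provided that the total loss is $H$-smooth and bounded below and that the difference of the task gradients on the conflicting coordinates stays bounded. However, the existing proof tracks two subspaces through three lemmas and needs a small step size. We give a shorter, self-contained proof under the same assumptions. One application of Cauchy–Schwarz shows that CocoGrad is gradient descent with relative error uniformly below one, and the standard completion of a square finishes the argument. The proof covers every conflict-tolerance radius and every step size up to $1/H$, and it improves the original constant.

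## 1 INTRODUCTION

Gradient surgery modifies the sum of several task gradients to reduce interference between the tasks (Yu et al., 2020; Liu et al., 2021). CocoGrad (Anonymous, 2026) does so only on the coordinates where two task gradients have opposite signs, and limits the modification by a radius $c\ge 0$. Its guarantee, Theorem 1 in Appendix B of that paper, says that the gradient of a smooth, lower-bounded total loss still tends to zero, if the step size is small and the task gradients differ by a bounded amount on those coordinates.

The original proof, which is the only one we know of, treats the alignment and the length of the update separately. It bounds the alignment through a Gram-determinant identity and the length through the clipping radius. It then combines these bounds across the collaborative and conflicting subspaces.

However, a single quantity is enough: the distance from the update to the true gradient. The CocoGrad correction is, up to sign, a shortened projection of the gradient onto one vector, so it is shorter than the gradient. This observation drives the whole proof. This paper makes the following contributions:

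- We prove the full convergence theorem from one relative-error estimate, without the Gram identity, the length bound, or separate estimates for the two subspaces.
- Under the original assumptions, the same proof admits every step size $\alpha\le 1/H$ and gives a larger descent constant.
- For $c\ge1$ and $\alpha=1/H$, we give a one-dimensional example on which our descent inequality is an equality at every step.

## 2 RELATED WORK

### 2.1 Convergence of Gradient Surgery

Sener & Koltun (2018) use a clipped closed-form coefficient to find the shortest convex combination of two gradients. Hu et al. (2026) analyze many aggregation rules through an alignment condition and obtain rates for Pareto stationarity. The closest analysis to ours is that of CAGrad (Liu et al., 2021). CAGrad constrains its update $d$ to satisfy $\|d-g\|\le c\|g\|$, where $g$ is the average gradient, and obtains the descent constant $(1-c^2)/2$ for $c<1$.

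However, this constraint guarantees no descent when $c\ge1$, a range that includes the value $c=1$ selected for CocoGrad. Anonymous (2026) handles every $c$ by using the stabilizer $\epsilon$ in the denominator of the coefficient. That idea and the constant $\mu$ below are theirs. Their proof also uses the difference-of-squares identity in Eq. 4 and the fact that clipping shrinks the coefficient. Our contribution is to turn these ingredients directly into a relative-error bound that does not involve $c$.

### 2.2 Gradient Methods with Relative Error

The condition $\|d-g\|\le r\|g\|$ with $r<1$ is classical (Polyak, 1987, Section 4.2.3). The resulting nonconvex descent constant $(1-r^2)/2$ appears, for example, in Ajalloeian & Stich (2020) and Berahas et al. (2026, Section 3.7). We claim no novelty for this step. We write it out in full, so that our proof depends on no cited result.

## 3 METHOD

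### 3.1 The CocoGrad Update

**Definitions.** Let $\mathcal L=\lambda_{\rm und}\mathcal L_{\rm und}+\lambda_{\rm gen}\mathcal L_{\rm gen}$, where both task losses are differentiable on $\mathbb R^n$. At a point $\theta$, write

$$g_u=\lambda_{\rm und}\nabla\mathcal L_{\rm und}(\theta),\qquad g_g=\lambda_{\rm gen}\nabla\mathcal L_{\rm gen}(\theta),\qquad g=g_u+g_g=\nabla\mathcal L(\theta).$$

The conflict mask is $\mathbf C_i=\mathbb I[g_{u,i}g_{g,i}<0]$. Put $g_u^C=\mathbf C\odot g_u$, $g_g^C=\mathbf C\odot g_g$ and $w=g_u^C-g_g^C$. Given $c\ge0$ and $\epsilon>0$, CocoGrad computes

$$\beta_0=\frac{\|g_g^C\|^2-\|g_u^C\|^2}{\|w\|^2+\epsilon},\qquad \rho=\frac{c\,\|\mathbf C\odot g\|}{\|w\|+\epsilon},\qquad \beta^*=\operatorname{clip}(\beta_0,-\rho,\rho). \tag{1}$$

Its update direction is

$$d=(\mathbf 1-\mathbf C)\odot g+\mathbf C\odot\big[g+\beta^*(g_u-g_g)\big]=g+\beta^*w. \tag{2}$$

The iterates are $\theta_{t+1}=\theta_t-\alpha d_t$, where a subscript $t$ denotes evaluation at $\theta_t$. As in the original theorem, the gradients are exact and the step size is constant. Neither analysis covers mini-batch noise or Adam.

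**Assumptions.** We use exactly the three hypotheses of Anonymous (2026).

- **(A1)** $\nabla\mathcal L$ is $H$-Lipschitz for some $H>0$.
- **(A2)** $\mathcal L^*=\inf_\theta\mathcal L(\theta)$ is finite.
- **(A3)** There is $D_{\max}>0$ such that $\|w_t\|^2\le D_{\max}$ for all $t$.

We set

$$\mu=\frac{\epsilon}{D_{\max}+\epsilon}\in(0,1),\qquad \bar\kappa=\frac{1-(1-\mu)^2}{2}=\frac{\mu(2-\mu)}{2},\qquad \Delta=\mathcal L(\theta_0)-\mathcal L^*. \tag{3}$$

### 3.2 Convergence Analysis

**Lemma 1: Relative Error of the Update.** *Under (A3), for every $c\ge0$ and every $t$, we have $\|d_t-g_t\|\le(1-\mu)\|g_t\|$.*

*Proof.* We drop the index $t$. The numerator of $\beta_0$ equals $-g^\top w$, because

$$g^\top w=\sum_i\mathbf C_i\,(g_{u,i}+g_{g,i})(g_{u,i}-g_{g,i})=\|g_u^C\|^2-\|g_g^C\|^2. \tag{4}$$

Clipping to $[-\rho,\rho]$ gives $|\beta^*|\le|\beta_0|$. By Cauchy–Schwarz and (A3),

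$$\|d-g\|=|\beta^*|\,\|w\|\le\frac{|g^\top w|\,\|w\|}{\|w\|^2+\epsilon}\le\Big(1-\frac{\epsilon}{\|w\|^2+\epsilon}\Big)\|g\|\le(1-\mu)\|g\|.\qquad\square \tag{5}$$

**Theorem 1: Descent and Rate.** *Assume (A1)–(A3), and let $c\ge0$, $\epsilon>0$ and $0<\alpha\le1/H$. Then, for every $t\ge0$,*

$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\alpha\bar\kappa\|g_t\|^2. \tag{6}$$

*Consequently, for every $T\ge1$,*

$$\sum_{t=0}^{\infty}\|g_t\|^2\le\frac{\Delta}{\alpha\bar\kappa},\qquad \lim_{t\to\infty}\|g_t\|=0,\qquad \min_{0\le t<T}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\Delta}{\alpha\bar\kappa T}. \tag{7}$$

*Proof.* We use, in order, (A1), the bound $H\alpha\le1$, completion of the square, and Lemma 1:

$$\begin{aligned}
\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)
&=-\alpha\int_0^1\nabla\mathcal L(\theta_t-s\alpha d_t)^\top d_t\,\mathrm ds\\
&\le-\alpha g_t^\top d_t+\frac{H\alpha^2}{2}\|d_t\|^2\\
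&\le-\alpha g_t^\top d_t+\frac{\alpha}{2}\|d_t\|^2\\
&=\frac\alpha2\big(\|d_t-g_t\|^2-\|g_t\|^2\big)\\
&\le-\alpha\bar\kappa\|g_t\|^2.
\end{aligned} \tag{8}$$

Summing over $t<T$ and using (A2) gives $\alpha\bar\kappa\sum_{t<T}\|g_t\|^2\le\Delta$ for every $T$. This bounds the series, so its terms tend to zero. Finally, the smallest of the first $T$ terms is at most their average. $\square$

## 4 DISCUSSION

### 4.1 Overall Comparison

**Strength of the Result.** Under (A1)–(A3), Anonymous (2026) proves Eqs. 6 and 7 with $\kappa=\frac12\min\{1,\mu\}=\mu/2$ in place of $\bar\kappa$, for

$$0<\alpha\le\min\Big\{\frac1H,\ \frac{\mu}{H(1+c)^2}\Big\}.$$

Every such step size is allowed in Theorem 1, and $\bar\kappa=(2-\mu)\kappa>\kappa$. Theorem 1 therefore implies the original theorem in full, including its constants. Convergence to stationarity means $\|g_t\|\to0$ in both statements.

**Length of the Proof.** The original argument reaches one-step descent in its Eqs. 22–42. Here, Eqs. 4, 5 and 8 do that work. The final summation is the same in both proofs. Table 1 summarizes the differences.

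Table 1: The two analyses under (A1)–(A3). The last row uses the largest step size that each analysis allows.

| | Anonymous (2026) | This paper |
|---|---|---|
| Estimates on the update | Alignment and length | Relative error |
| Gram-determinant identity | Used | Not used |
| Separate estimates for two subspaces | Used | Not used |
| Formula for $\rho$ | Used | Only $\rho\ge0$ is used |
| Largest step size | $\dfrac{\mu}{H(1+c)^2}$ | $\dfrac1H$ |
| Bound on $\min_{t<T}\lVert g_t\rVert^2$ | $\dfrac{2(1+c)^2H\Delta}{\mu^2T}$ | $\dfrac{2H\Delta}{\mu(2-\mu)T}$ |

### 4.2 Role of Each Component

The following remarks are not needed for the proof.

**Effect of the Mask.** Eq. 4 holds for any mask with entries in $\{0,1\}$. Theorem 1 thus also covers task-specific parameters trained by ordinary gradient steps of the same size: include them in $\theta$ and set their mask entries to zero.

**Effect of the Radius.** Clipping also gives $\|d-g\|\le\rho\|w\|\le c\|g\|$. For $c<1$, this can replace Lemma 1 in Eq. 8. Theorem 1 then holds without (A3) and with $(1-c^2)/2$ in place of $\bar\kappa$, which is the CAGrad bound of Liu et al. (2021).

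**Effect of the Stabilizer.** The constant $\bar\kappa$ is small when $\epsilon\ll D_{\max}$. For $c\ge1$, this reflects the algorithm itself. Appendix A shows that at $\alpha=1/H$, no larger function of $\mu$ can replace $\bar\kappa$ in Eq. 6 or in the series bound of Eq. 7. It also shows that with $\epsilon=0$ the iterates can stall at a nonstationary point.

## 5 CONCLUSION

Under bounded gradient discrepancy and with a positive stabilizer, CocoGrad is gradient descent with relative error at most $1-\mu$, whatever its radius. For a smooth, lower-bounded loss, this one estimate yields the convergence theorem of Hourglass, with a wider step-size range and a better constant.

## APPENDIX

## A TIGHTNESS OF THE DESCENT CONSTANT

**Construction.** Fix $H>0$, $c\ge1$ and $\epsilon>0$, and take $\alpha=1/H$. On $\mathbb R$, with unit loss weights, let

$$\mathcal L_{\rm und}(\theta)=\frac{(H\theta+1)^2}{4H},\qquad \mathcal L_{\rm gen}(\theta)=\frac{(H\theta-1)^2}{4H},\qquad 0<\theta_0<\frac1H. \tag{9}$$

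Then $\mathcal L(\theta)-\mathcal L^*=H\theta^2/2$ and $g=H\theta$, so (A1) and (A2) hold. Take $D_{\max}=1$, so that $\mu=\epsilon/(1+\epsilon)$.

**Trajectory.** For $0<\theta<1/H$, the task gradients $(H\theta\pm1)/2$ have opposite signs, so $w=1$. Hence $\beta_0=-g/(1+\epsilon)$ and $\rho=c|g|/(1+\epsilon)\ge|\beta_0|$. Clipping is inactive, and $d=g+\beta_0=\mu g$. By induction, $\theta_t=(1-\mu)^t\theta_0$ stays in $(0,1/H)$, so (A3) holds.

**Equality.** At every step,

$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})=\frac{H\theta_t^2}{2}\big(1-(1-\mu)^2\big)=\alpha\bar\kappa\,g_t^2. \tag{10}$$

Since $\mathcal L(\theta_t)\to\mathcal L^*$, summation gives $\sum_{t\ge0} g_t^2=\Delta/(\alpha\bar\kappa)$. As $\epsilon$ varies, $\mu$ takes every value in $(0,1)$, so both bounds are attained for every $\mu$.

If instead $\epsilon=0$, the same calculation gives $d=0$. The iterates then remain at $\theta_0$, although $\nabla\mathcal L(\theta_0)\ne0$.
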